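# From Example to Entropy: Own-Token Dependence in Distilled Uniform Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A leave-one-out (LOO) denoiser predicts each clean token without reading the noisy token at that position. Anonymous (2026) identifies the optimal student in cross-time distillation, gives a covariance criterion for it to keep this property, and shows that an exact LOO teacher can violate the criterion. The last step is proved by solving a binary model under a specific coupling of two noise levels. We give a simpler proof: summing the criterion over the vocabulary produces a quantity bounded below by a positive multiple of the information lost between the two levels. Neither the student nor the coupling has to be evaluated. The argument covers every nonconstant positive exact LOO teacher and every coupling that treats positions independently. We also shorten the proof of that paper's sampling theorem.

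## 1 Introduction

Uniform discrete diffusion corrupts a sequence by replacing tokens with random vocabulary symbols. In Duo (Sahoo et al., 2025), the ideal prediction at a position is the law of its clean token given the *other* noisy tokens (Gourevitch et al., 2026). Distillation trains a student on noisier inputs to imitate such a teacher. The main theorem of Anonymous (2026, Theorem 1) shows that the optimal student may read the token its teacher ignores. What forces this to happen?

The existing proof, the only one we know, answers by calculation. It tabulates the two-time noise law of a binary model, realizes that law through Gaussian quantiles, evaluates mixed moments, and solves for the student. A second calculation treats Markov noise. We use a qualitative fact instead: the teacher's context says more about the clean token than the student's context does. There are two contributions.

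**Denoiser (Section 3).** We prove the full theorem. Its first two assertions keep their standard short arguments. For non-preservation, one sum and the concavity of entropy replace both calculations and give a stronger conclusion.

**Sampling (Section 4).** We derive all the transmission claims in Theorem 2 of the same paper from one formula. That formula also supplies the injectivity needed for the top-$p$ criterion.

## 2 Two Noisy Views of One Sequence

Let $\boldsymbol X_0\sim q_0$ take values in $[V]^L$, with $V\ge2$. A superscript $-i$ deletes position $i$. At time $v$, positions are corrupted independently through

$$q_{v|0}(y\mid a)=\rho_v\mathbf 1\{y=a\}+\alpha_v/V,\qquad \rho_v=1-\alpha_v. \tag{1}$$

For $\alpha_s<\alpha_t$, the forward kernel $q_{t|s}$ has the same form, with noise fraction $\beta=(\alpha_t-\alpha_s)/(1-\alpha_s)>0$.

A *training pair* $(\boldsymbol Z_s,\boldsymbol Z_t)$ is any coupling of the corruptions of $\boldsymbol X_0$ at times $s<t$. Call it *positionwise* if the pairs $(Z_s^j,Z_t^j)$ are independent over $j$ given $\boldsymbol X_0$. Both couplings studied by Anonymous (2026) are positionwise by construction.

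**Markov pair.** Each $Z_t^j$ is drawn independently from $q_{t|s}(\cdot\mid Z_s^j)$.

**Shared-Gaussian pair.** Duo's discrete consistency distillation (DCD) draws independent vectors $\epsilon^j\sim\mathcal N(0,I_V)$ and sets

$$Z_v^j=\arg\max_a\Big\{\tilde\alpha_v\mathbf 1\{X_0^j=a\}+\sqrt{1-\tilde\alpha_v^2}\,\epsilon^j(a)\Big\},\qquad v\in\{s,t\}.$$

Symmetry among the wrong tokens gives the marginals (1). The chance that the clean token wins increases strictly with $\tilde\alpha_v$, starting from $1/V$. Thus $0<\tilde\alpha_t<\tilde\alpha_s\le1$ gives $\alpha_s<\alpha_t<1$.

## 3 How Lost Information Forces Own-Token Dependence

Fix a position $i$. Denote its clean token, the student's own token, and the student's context by

$$A=X_0^i,\qquad U=Z_t^i,\qquad W=\boldsymbol Z_t^{-i}.$$

The *exact LOO prediction* at time $v$ and its mean entropy are

$$\ell_v(a)=\mathbb P(A=a\mid \boldsymbol Z_v^{-i}),\qquad H_v=\mathbb E\,\mathrm{Ent}(\ell_v)=-\mathbb E\log\ell_v(A),$$

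where $\mathrm{Ent}(\pi)=-\sum_a\pi(a)\log\pi(a)$. Appendix A contains the proofs for this section.

### 3.1 The distillation theorem

Given a teacher $h_s(\cdot\mid\boldsymbol Z_s)$ with strictly positive outputs, an unrestricted student $h$ minimizes

$$\mathbb E\,D_{\rm KL}\big(h(\cdot\mid\boldsymbol Z_t)\,\|\,h_s(\cdot\mid\boldsymbol Z_s)\big). \tag{2}$$

The student is *LOO-invariant* if $h(\cdot\mid\boldsymbol x)$ does not vary with $x^i$ on the support of $\boldsymbol Z_t$. Write $R_{ab}=\log\{h_s(a\mid\boldsymbol Z_s)/h_s(b\mid\boldsymbol Z_s)\}$ for the teacher's log odds.

**Theorem 1 (Optimum, criterion and non-preservation).** *Parts (a) and (b) hold for every training pair and every positive teacher.*

*(a) On the support of $\boldsymbol Z_t$, the unique minimizer of (2) is*

$$h_\star(a\mid\boldsymbol x)\propto\exp\mathbb E[\log h_s(a\mid\boldsymbol Z_s)\mid\boldsymbol Z_t=\boldsymbol x]. \tag{3}$$

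*(b) This minimizer is LOO-invariant exactly when*

$$\mathrm{Cov}(R_{ab},\mathbf 1\{U=c\}\mid W)=0 \tag{4}$$

*for all $a,b$ and all $c$ with $\mathbb P(U=c\mid W)>0$.*

*(c) Let $\alpha_s<\alpha_t<1$. Positive, nonconstant exact LOO teachers $h_s=\ell_s$ exist, and each of them violates (4) under every positionwise pair.*

Parts (a) and (b) are as in Anonymous (2026). Part (c) strengthens the remaining assertion there, that some exact LOO teacher violates (4). It includes that paper's examples under both couplings, over their whole parameter range.

**Mechanism.** An individual covariance in (4) can have either sign. The useful quantity is the diagonal sum, which for any fixed $b$ satisfies

$$\Gamma:=\sum_a\mathbb E\,\mathrm{Cov}(R_{ab},\mathbf 1\{U=a\}\mid W)\ \ge\ \rho_t\,(H_t-H_s) \tag{5}$$

in the setting of (c). The right side does not involve the coupling. It is positive because extra noise makes an informative context strictly less informative.

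### 3.2 Which data laws preserve invariance

The stronger form of (c) reduces the covariance criterion to a condition on the data.

**Corollary 2 (Invariance requires independence).** *For a positive exact LOO teacher, a positionwise pair and $\alpha_s<\alpha_t<1$, the optimal student is LOO-invariant if and only if $X_0^i$ is independent of $\boldsymbol X_0^{-i}$.*

**Binary example.** Theorem 1 needs no explicit own-token coefficient. If one is wanted, $\Gamma$ provides it: Appendix A.2 recovers both coefficients of Anonymous (2026) from a single expression.

## 4 How the Bridge Transmits a Change of Proposal

We next treat the sampling theorem of Anonymous (2026), with the proof in Appendix B. Fix $0\le\alpha_s<\alpha_t\le1$ and a current token $z$. A clean-token proposal $\pi$ gives the reverse update $\mathsf K[\pi]=\mathsf B(\mathsf C\pi)$, where the Bayes reweighting $\mathsf C$ and the bridge $\mathsf B$ are

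$$(\mathsf C\pi)(a)\propto\pi(a)q_{t|0}(z\mid a),\qquad (\mathsf B\sigma)(y)=q_{t|s}(z\mid y)\sum_a\frac{q_{s|0}(y\mid a)\,\sigma(a)}{q_{t|0}(z\mid a)}. \tag{6}$$

The map $\mathsf B$ is linear and sends laws to laws.

For a positive law $h$, list the tokens as $a_1,\dots,a_V$ by decreasing probability, with ties in a fixed order. Let $\mathsf T_ph$ be $h$ conditioned on the shortest prefix of mass greater than $p$, and let $\mathsf T_1h=h$. Randomizing $p$ gives the set of updates $\mathcal K_h=\mathrm{conv}\{\mathsf K[\mathsf T_ph]:0<p\le1\}$. Put

$$\lambda=1-\frac{\alpha_s}{\alpha_t},\qquad D=V\rho_t+\alpha_t,\qquad\Lambda=\frac{\lambda(D-\alpha_s)}{\rho_sD}.$$

**Theorem 3 (Transmission and reachability; Anonymous, 2026).** *For all laws $\sigma,\sigma'$, the total variation distance satisfies*

$$\lambda\,d_{\rm TV}(\sigma,\sigma')\le d_{\rm TV}(\mathsf B\sigma,\mathsf B\sigma')\le\Lambda\,d_{\rm TV}(\sigma,\sigma'), \tag{7}$$

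*and $\lambda\le\Lambda\le1$. The lower bound is an equality if $\sigma(z)=\sigma'(z)$. Distinct Bayes-reweighted laws attain the upper bound when $V\ge2$ and the lower bound when $V\ge3$. A proposal $\gamma$ has $\mathsf K[\gamma]\in\mathcal K_h$ exactly when $\gamma(a_k)/h(a_k)$ is non-increasing in $k$.*

## 5 Related Work

**Prediction targets and distillation.** Sahoo et al. (2025) introduce DCD, and Gourevitch et al. (2026) identify the LOO target. The geometric mean (3) is the classical logarithmic opinion pool (Heskes, 1997). The criterion (4) and the non-preservation phenomenon are due to Anonymous (2026), and our arguments for (a) and (b) are essentially theirs. Their Appendix B.1 also observes that replacing the noisy own token by the clean one rescales the covariance. We rederive that observation and combine it with the diagonal sum.

**Information inequalities.** The estimate in (5) adapts the contrastive log-ratio bound on mutual information (Cheng et al., 2020). Under the Markov pair, $\Gamma/\rho_t$ is a conditional mutual information plus its reversed-KL counterpart, the lautum information (Palomar & Verdú, 2008). The comparison of $H_t$ with $H_s$ is the usual data-processing argument (Cover & Thomas, 2006). Our contribution is to recognize these quantities inside (4).

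**Truncation.** Mixture representations of likelihood-ratio ordered laws are studied by Jauch et al. (2026). The top-$p$ criterion also appears in Hayakawa (2026). Our proof keeps the prefix-mixture idea and the affine expansion of the bridge used by Anonymous (2026). It drops the matrix factorization, the explicit mixture weights and the maximal coupling.

## 6 Discussion and Conclusion

Under positionwise noise with $\alpha_s<\alpha_t<1$, distilling a positive exact LOO teacher creates own-token dependence whenever the context is informative. The proof needs only that the student's context has lost information and that its own token retains some signal.

The conclusion concerns the unrestricted optimum of one distillation round. It does not determine the size of the effect in a trained network. It also cannot extend to all couplings across positions, as Appendix A.2 shows.

## A Distillation and Lost Information

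### A.1 The optimum and the diagonal sum

We use two elementary facts. Entropy is strictly concave, and $D_{\rm KL}(\pi\|\pi')\ge0$ with equality only at $\pi=\pi'$ (Gibbs' inequality).

*Proof of Theorem 1.* **(a)** Given $\boldsymbol Z_t=\boldsymbol x$, the loss of an output $\pi$ is $D_{\rm KL}(\pi\|h_\star(\cdot\mid\boldsymbol x))$ minus the logarithm of the normalizer in (3). Gibbs' inequality gives the unique minimizer.

**(b)** By (3), the student's log odds at own token $c$ are $\mathbb E[R_{ab}\mid U=c,W]$. Since

$$\mathrm{Cov}(R_{ab},\mathbf 1\{U=c\}\mid W)=\mathbb P(U=c\mid W)\big\{\mathbb E[R_{ab}\mid U=c,W]-\mathbb E[R_{ab}\mid W]\big\},$$

condition (4) says exactly that these log odds do not vary with $c$. Log odds determine a positive law.

**(c)** Consider the sum $\Gamma$ in (5). The indicators add to one, so the term $-\log\ell_s(b)$ in $R_{ab}$ drops out. For a positionwise pair,

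$$\mathbb P(U=a\mid A,\boldsymbol Z_s^{-i},W)=\rho_t\mathbf 1\{A=a\}+\alpha_t/V.$$

As $\ell_s$ is a function of $\boldsymbol Z_s^{-i}$, we may therefore replace $\mathbf 1\{U=a\}$ by $\rho_t\mathbf 1\{A=a\}$ in each covariance. Hence

$$\begin{aligned}\Gamma/\rho_t&=\sum_a\mathbb E\,\mathrm{Cov}\big(\log\ell_s(a),\mathbf 1\{A=a\}\mid W\big)\\&=\mathbb E\log\ell_s(A)-\mathbb E\sum_a\ell_t(a)\log\ell_s(a)\ \ge\ -H_s+H_t,\end{aligned}$$

by Gibbs' inequality. This is (5).

Each $H_v$ depends only on the law of $(A,\boldsymbol Z_v^{-i})$, so we may compare $H_s$ and $H_t$ under the Markov pair. There $A$ and $W$ are independent given $\boldsymbol Z_s^{-i}$, so $\ell_t=\mathbb E[\ell_s\mid W]$. Because $q_{t|s}$ is positive, this average gives positive weight to every possible value of $\ell_s$. If $\ell_s$ is nonconstant, strict concavity yields $H_t>H_s$. Thus $\Gamma>0$ under the original pair, and (4) fails.

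For existence, take two uniform signs with correlation $0<|r|<1$ and $i=1$. Then $\ell_s(a)=(1+r\rho_s\,aZ_s^2)/2$ is positive and nonconstant. $\square$

### A.2 Consequences and scope

Nothing in this subsection is needed for Theorem 1.

*Proof of Corollary 2.* A constant teacher gives a constant student. By Theorem 1, invariance therefore holds exactly when $\ell_s$ is constant, that is, when the law of $\boldsymbol Z_s^{-i}$ given $A=a$ is the same for all $a$. These laws are the images of the laws of $\boldsymbol X_0^{-i}$ given $A=a$ under a tensor power of $q_{s|0}$. The matrix $q_{s|0}$ has eigenvalues $1$ and $\rho_s>0$, so its tensor powers are invertible. The noisy conditional laws thus coincide exactly when the clean ones do. $\square$

**The binary coefficients.** In the two-sign model, put $Y=Z_s^2$ and $J=\log\{(1+r\rho_s)/(1-r\rho_s)\}$, so that $R_{+,-}=JY$. Taking $b=-1$ in (5) and using $\mathbb E[A\mid W]=r\rho_tW$ gives

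$$2\Gamma=\rho_tJ\,\mathbb E[Y(A-r\rho_tW)]=rJ\rho_t\big(\rho_s-\rho_t\mathbb E[YW]\big).$$

Since $rJ>0$ and $YW\le1$, this confirms $\Gamma>0$ directly.

Both standard pairs are symmetric under a global sign flip. The student's log odds are then an odd function of the two signs $(U,W)$, and so equal $\kappa U+\mu W$ for constants $\kappa,\mu$. Consequently $2\Gamma=\kappa\,\mathbb E\,\mathrm{Var}(U\mid W)=\kappa(1-r^2\rho_t^4)$, and

$$\kappa=\frac{rJ\rho_t\,(\rho_s-\rho_t\mathbb E[YW])}{1-r^2\rho_t^4}>0.$$

The Markov pair has $\mathbb E[YW]=\rho_t/\rho_s$. Under DCD, a token that is correct at time $t$ is also correct at time $s$, so $\mathbb E[YW]=1-\rho_s+\rho_t$. These values give Equations (25) and (23) of Anonymous (2026), respectively.

**Couplings across positions.** Part (c) needs some restriction on the pair. Let $p_v$ be the law of $\boldsymbol Z_v$, extend (1) to sequences by products, and set

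$$\mathbb P(\boldsymbol Z_s=\boldsymbol y,\boldsymbol Z_t=\boldsymbol x\mid\boldsymbol X_0)=q_{s|0}(\boldsymbol y\mid\boldsymbol X_0)p_t(\boldsymbol x)+p_s(\boldsymbol y)q_{t|0}(\boldsymbol x\mid\boldsymbol X_0)-p_s(\boldsymbol y)p_t(\boldsymbol x).$$

The conditional marginals are correct. Every entry tends to $V^{-2L}$ as $\rho_s,\rho_t\to0$, so this is a training pair for small $\rho_s>\rho_t>0$. Averaging over $\boldsymbol X_0$ shows that $\boldsymbol Z_s$ and $\boldsymbol Z_t$ are independent. By (3), the student is then constant for every teacher.

## B Bridge Analysis

*Proof of the transmission claims in Theorem 3.* Let $d=\sigma-\sigma'$, and exchange the two laws if necessary so that $m=-d(z)\ge0$. The quantity $Vq_{t|0}(z\mid a)$ equals $D$ at $a=z$ and $\alpha_t$ elsewhere. For $y\ne z$, (6) therefore gives

$$(\mathsf Bd)(y)=\beta\Big\{\frac{\rho_sd(y)}{\alpha_t}+\frac{\alpha_s}{V}\Big(\frac m{\alpha_t}-\frac mD\Big)\Big\}=\lambda d(y)+\eta m,\qquad\eta=\frac{\lambda\alpha_s\rho_t}{\rho_sD}\ge0.$$

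Since $(V-1)\rho_t=D-1$, we have $\lambda+(V-1)\eta=\Lambda$, and in particular $\lambda\le\Lambda$. The displayed entries sum to $\Lambda m\ge0$, so $(\mathsf Bd)(z)\le0$. Total variation is the sum of positive parts, whence

$$d_{\rm TV}(\mathsf B\sigma,\mathsf B\sigma')=\sum_{y\ne z}\big(\lambda d(y)+\eta m\big)_+,\qquad d_{\rm TV}(\sigma,\sigma')=\sum_{y\ne z}d(y)_+\ge m. \tag{8}$$

Each term of the first sum lies between $\lambda d(y)_+$ and $\lambda d(y)_++\eta m$. This proves (7), with equality on the left when $m=0$. Two distinct point masses away from $z$ give such a case when $V\ge3$. For $\sigma=\delta_a$ and $\sigma'=\delta_z$ with $a\ne z$, the first distance in (8) equals $\Lambda$. So the upper bound is attained and $\Lambda\le1$. Point masses are Bayes-reweighted laws because $\mathsf C$ fixes them. $\square$

*Proof of the reachability claim in Theorem 3.* Since $\lambda>0$, (7) makes $\mathsf B$ injective on laws. The map $\mathsf C$ is injective because its weights are positive, so $\mathsf K$ is injective.

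Applying $\mathsf K$ to a mixture of proposals gives a mixture of their updates. Each mixture weight is multiplied by that proposal's positive normalizer in $\mathsf C$, and the weights are then renormalized. This is a bijection on weight vectors, so $\mathcal K_h$ is the image of $\mathrm{conv}\{\mathsf T_ph\}$ under $\mathsf K$. By injectivity, $\mathsf K[\gamma]\in\mathcal K_h$ exactly when $\gamma\in\mathrm{conv}\{\mathsf T_ph\}$.

As $h$ is positive, every nonempty prefix occurs for some $p$. The last condition thus says that $\gamma/h$ is a nonnegative combination of prefix indicators; normalization is automatic because $\gamma$ is a law. These combinations are precisely the nonnegative non-increasing sequences. $\square$
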